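# Short-Time Well-Posedness of Forward-Backward Stochastic Systems with Random Jumps: An Exact Criterion for Linear Martingale Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled, fully coupled forward-backward stochastic differential equations with random jumps (FBSDEJs) in which the diffusion and the jump coefficient both depend on both martingale integrands. When this dependence is linear, we determine exactly when the system is well posed in $L^2$ on short horizons for every control and every $L$-Lipschitz terminal function. The criterion consists of two piecewise quadratic inequalities. It applies in all dimensions and to every $\sigma$-finite characteristic measure, and it remains sufficient for nonlinear Lipschitz coefficients. Without jumps it reduces to the classical bound on a product of Lipschitz constants, but with jumps it can be strictly weaker. For finite jump activity, the first inequality alone gives the threshold for uniqueness. The thresholds are computed for a linear example.

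## 1. Introduction

### 1.1. Basic Notations

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N$ be an independent Poisson random measure whose marks lie in a Borel set $\mathbf E\subset\mathbf R$. Its characteristic measure $\pi$ is $\sigma$-finite and may vanish, and $\widetilde N$ denotes the compensated measure. The filtration $\{\mathcal F_t\}$ is the augmented natural filtration of $(W,N)$. We write $r^\pm=\max\{\pm r,0\}$.

The integrands take values in the Hilbert spaces
$$\mathbb V^k=\mathbf R^{k\times d}\times L^2(\pi;\mathbf R^k),\qquad \|(z,c)\|^2=|z|^2+\int_{\mathbf E}|c|^2d\pi .$$
For a predictable process $v=(z,c)$ we abbreviate
$$v\,d\mathcal W=z\,dW+\int_{\mathbf E}c(e)\widetilde N(de\,dt).$$
By martingale representation, each $\eta\in L^2(\mathcal F_T;\mathbf R^k)$ equals $\mathbb E\eta+\int_0^Tv\,d\mathcal W$ for a unique square integrable predictable $v$.

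Finally, $\mathcal M^2[0,T]$ is the Banach space of triples $\Theta=(x,y,v)$ with values in $\mathbf R^n\times\mathbf R^m\times\mathbb V^m$, where $x,y$ are adapted and càdlàg, $v$ is predictable, and
$$\|\Theta\|^2=\mathbb E\Big[\sup_{t\le T}\big(|x(t)|^2+|y(t)|^2\big)+\int_0^T\|v(t)\|^2dt\Big]<\infty .$$

### 1.2. Formulation of the Solvability Problem and Basic Assumptions

Let $\mathbf U$ be a nonempty Borel subset of a Euclidean space. A control is a predictable $\mathbf U$-valued process $u$ with $\sup_t\mathbb E|u(t)|^i<\infty$ for all $i\geq1$. Write $\Sigma=(\sigma,g)\in\mathbb V^n$ for the diffusion and jump coefficients together. The system of Shi [1] is then
$$
\begin{aligned}
dx(t)&=b(t,x(t),y(t),v(t),u(t))dt+\Sigma(t,x(t-),y(t-),v(t),u(t))\,d\mathcal W,\\
-dy(t)&=f(t,x(t),y(t),v(t),u(t))dt-v(t)\,d\mathcal W,\\
x(0)&=a,\qquad y(T)=h(x(T)).
\end{aligned}\tag{1.1}
$$
A *forcing* $\phi=(a_0,b_0,\Sigma_0,f_0,\xi)$ is a set of terms added to $a,b,\Sigma,f,h$, respectively. Here $a_0\in\mathbf R^n$, the three processes are predictable, $\xi$ is $\mathcal F_T$-measurable, and
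$$\|\phi\|^2=|a_0|^2+\mathbb E\Big[|\xi|^2+\Big(\int_0^T(|b_0|+|f_0|)dt\Big)^2+\int_0^T\|\Sigma_0\|^2dt\Big]<\infty .$$

We call (1.1) *well posed* if it has a unique solution $\Theta^\phi\in\mathcal M^2[0,T]$ for each control and each forcing, and
$$\|\Theta^\phi-\Theta^{\phi'}\|\le C\|\phi-\phi'\|\tag{1.2}$$
with $C$ independent of the control. A change of control or of terminal function can be written as a forcing. This is therefore the form in which we read the standing hypothesis (H0) of [1].

Fix $L>0$. We use the following assumptions.

**(H1)** *The coefficients $b,\Sigma,f$ are jointly measurable, predictable in $(t,\omega)$, and $K$-Lipschitz in $(x,y,v)$. The function $h$ is $\mathcal F_T\otimes\mathcal B(\mathbf R^n)$-measurable and $L$-Lipschitz in $x$. For each control, the values of the coefficients at the origin form a forcing.*

**(H2)** *(Linear martingale coupling.) We have $\Sigma=M(u)v+\Sigma^0(t,x,y,u)$, where $M(u):\mathbb V^m\to\mathbb V^n$ is a uniformly bounded, strongly measurable family of linear operators.*

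We call $M(\cdot)$ the *principal part*. It may feed $z$ into the jumps of $x$, and $c$ into its diffusion, as in the example of [1, Section 4].

**Problem S.** For which $M(\cdot)$ and $L$ is every system satisfying (H1) and (H2) well posed on sufficiently short horizons?

### 1.3. Developments of the Solvability Theory and Contributions of the Paper

For Brownian noise, the contraction method began with Antonelli [2]. When $\sigma$ depends on $z$ with Lipschitz constant $L_\sigma$, it requires the *product condition* $L_\sigma L<1$; see Pardoux and Tang [3] and Ma and Yong [4]. Fromm and Imkeller [5] constructed multidimensional decoupling fields under this condition. They also gave an unsolvable example with $L_\sigma L=1$. Such an example shows that the constant 1 cannot be raised for all equations at once, but it does not decide Problem S for a given coupling. Ma, Wu, Zhang, and Zhang [6] obtained sharp conditions for scalar Brownian equations.

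A second approach uses monotonicity and continuation. It is due to Hu and Peng [7], Yong [8], and Peng and Wu [9]. Wu [10] extended it to jumps, and Feng and Garry [11] recently treated law-dependent coefficients with infinite jump activity. Without monotonicity, Li and Wei [12] proved short-time well-posedness of FBSDEJs when the Lipschitz constants of $\sigma$ and $g$ in $(z,c)$ are sufficiently small. In [1], well-posedness is postulated, and stability under a terminal forcing is what makes the cost multiplier nonzero.

In this paper we solve Problem S. To our knowledge, the criterion is new, as is the fact that it can be weaker than the product condition. The classical a priori estimates apply Itô's formula to a quadratic form. We apply Tanaka's formula to $(|y|^2-L^2|x|^2)^+$. Jumps across the cone $|y|=L|x|$ then contribute terms of a favorable sign, and we show that these terms account for all the possible improvement.

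Several ideas are borrowed. For necessity we treat $v$ as a control, as in the reduction method of [1, 13]. The use of a special function together with extremal martingales follows Burkholder [14]. Asking for an exact condition against a whole class of perturbations is familiar from robust control [15].

Section 2 states the results and discusses special cases. Section 3 contains the proofs, Section 4 computes the thresholds for a linear example, and Section 5 concludes.

## 2. The Main Result and Some Special Cases

For $v=(z,c)\in\mathbb V^m$, $w=(\zeta,\gamma)\in\mathbb V^n$, and $R>0$, define
$$
Q=\|v\|^2-L^2\|w\|^2,\qquad 
P_R^\pm=\sup_{\pi(A)\le R}\int_A\big(|c|^2-L^2|\gamma|^2\big)^\pm d\pi .\tag{2.1}
$$
An *increment pair* of $\Sigma$ is a pair
$$(v,w)=\big(v_1-v_2,\ \Sigma(t,x,y,v_1,u)-\Sigma(t,x,y,v_2,u)\big).$$
Under (H2), these are the pairs $(v,M(u)v)$.

**Condition (C).** *There is $R\ge1$ such that every increment pair satisfies*
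$$Q+P_R^-\ge R^{-1}\|v\|^2,\tag{C1}$$
$$Q+R\,P_R^+\ge R^{-1}\|v\|^2.\tag{C2}$$

Both inequalities become weaker as $R$ grows. If the nonnegative terms $P_R^\pm$ are deleted, each becomes the product condition.

To a principal part we associate the *model equation*
$$dx=M(u)v\,d\mathcal W,\qquad dy=v\,d\mathcal W,\qquad x(0)=0,\qquad y(T)=Hx(T)+\xi .\tag{2.2}$$
Here $\xi\in L^2(\mathcal F_T;\mathbf R^m)$, and $H$ is an $\mathcal F_T$-measurable $m\times n$ matrix of operator norm at most $L$.

**Theorem 2.1.**

*(a) Suppose that (H1) and (C) hold. There are $T_0,\kappa_0>0$, depending only on $K,L,R$, such that (1.1) is well posed for $T\le T_0$. It is well posed for every $T$ if $b,f$ are replaced by $b-\kappa x$ and $f-\kappa y$ with $\kappa\ge\kappa_0$.*

*(b) Let $M(\cdot)$ be as in (H2). Suppose that, for one $T>0$, equation (2.2) has exactly one solution in $\mathcal M^2[0,T]$ for every $u(\cdot)$, $H$, and $\xi$. Then $M(\cdot)$ satisfies (C).*

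Thus the answer to Problem S is Condition (C). Part (a) does not require (H2), and part (b) assumes no estimate. When (C) fails, existence or uniqueness fails for some model equation on every horizon.

If $\pi(\mathbf E)\le R<\infty$, the suprema in (2.1) are attained at $A=\mathbf E$, and the left side of (C1) is
$$|z|^2-L^2|\zeta|^2+\int_{\mathbf E}\big(|c|^2-L^2|\gamma|^2\big)^+d\pi.\tag{2.3}$$
This quantity governs uniqueness.

**Theorem 2.2.** *Let $\pi(\mathbf E)<\infty$.*

*(a) Under (H1) and (C1), equation (1.1) has at most one solution in $\mathcal M^2[0,T]$ for each control and forcing, provided that $T$ is small enough in terms of $K,L,R,\pi(\mathbf E)$.*

*(b) Suppose that (2.3) is negative for some pair $(v,M(u_0)v)$. Then for every $T>0$ there is an $H$ such that (2.2), with $u\equiv u_0$ and $\xi=0$, has a nonzero solution.*

The criterion is also self-dual, which is not apparent from its form.

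**Corollary 2.3.** *A principal part $M(\cdot)$ satisfies (C) if and only if $M(\cdot)^*$ does, with the same $L$.*

The terminal function in [1] is deterministic and smooth. Once the estimate (1.2) is required, a single such function already forces the criterion.

**Proposition 2.4.** *Let $M$ be one bounded operator. Let $h\in C^1(\mathbf R^n;\mathbf R^m)$ be deterministic, and suppose that its Jacobians form a dense subset of $\{H:\|H\|\le L\}$. If*
$$dx=Mv\,d\mathcal W,\qquad dy=v\,d\mathcal W,\qquad x(0)=0,\qquad y(T)=h(x(T))$$
*is well posed for one $T>0$, then $M$ satisfies (C).*

For $n=m=1$ one may take $h(x)=L\sin x$. We now consider four special cases under (H2).

**(1) No jumps, or a single Poisson process.** If $\pi$ vanishes or is a point mass, then for each pair one of $P_R^\pm$ is zero. Hence (C) is equivalent to $L\sup_u\|M(u)\|<1$. In these cases the product condition is necessary for every individual principal part, in all dimensions.

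**(2) Estimates uniform in the horizon.** If $L\sup_u\|M(u)\|<1$, contraction solves (2.2) with $\|\Theta\|\le C\|\xi\|_{L^2}$, where $C$ is independent of $T$, $H$, and $u$. Remark 3.2 proves the converse. So whenever the product condition fails, the constant cannot be uniform in $T$.

**(3) Monotone terminal functions.** Let $n=m$, and let $h$ be Lipschitz and strongly monotone. For large $L$, the function $h(x)-Lx$ is $L$-Lipschitz. Suppose that the operators $I-LM(u)$ have uniformly bounded inverses. The substitution $y\mapsto y-Lx$ then gives a system whose increment pairs are $(v-LMv,Mv)$. For these pairs,
$$Q=\|v\|^2-2L\langle v,Mv\rangle .$$
The monotonicity condition $\langle v,Mv\rangle\le0$ on the principal part gives both the invertibility and the product condition for the new system. Condition (C) relaxes the latter requirement.

**(4) The adjoint equation.** Along an optimal control $\bar u$, the first-order adjoint equation [1, (2.10)] has principal part $-M(\bar u)^*$ and an $L$-Lipschitz terminal function. Suppose that its coefficients are bounded and its inhomogeneous terms are square integrable. By Corollary 2.3, Condition (C) for the state equation makes the adjoint equation well posed on short horizons too.

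## 3. Problem Reduction and the Proof of the Main Theorem

Replacing $x$ by $Lx$, we assume throughout this section that $L=1$. For $X=(x,y)$ put
$$\rho(X)=|y|^2-|x|^2,$$
and let $\rho(\cdot,\cdot)$ be the associated bilinear form. Then
$$|\rho(X+J)-\rho(J)|\le2|X||J|+|X|^2 .\tag{3.1}$$
Steps 1–3 prove Theorem 2.1(a), and Steps 4–7 prove Theorem 2.1(b).

**Step 1 (a Tanaka inequality).**

**Lemma 3.1.** *Let $dX=\beta\,dt+(w,v)\,d\mathcal W$, where $X(0)$ is deterministic, $\mathbb E(\int_0^T|\beta|dt)^2<\infty$, and $w=(\zeta,\gamma)$, $v=(z,c)$ are square integrable. Put $S=\rho(X)$, $J=(\gamma,c)$, and $D=Q+2\rho(X,\beta)$. Then, for $t\le T$,*
$$\mathbb E[S(T)-S(t)]=\mathbb E\int_t^TD\,dr,\tag{3.2}$$
$$
\mathbb E[S^+(T)-S^+(t)]\ge\mathbb E\int_t^T\Big[\mathbf 1_{\{S>0\}}\Big(D+\int_{\mathbf E}\rho^-(X+J)d\pi\Big)+\mathbf 1_{\{S\le0\}}\int_{\mathbf E}\rho^+(X+J)d\pi\Big]dr.\tag{3.3}
$$
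*Moreover, pointwise,*
$$\int_{\mathbf E}\rho^\pm(X+J)d\pi\ge P_R^\pm-2\sqrt R\,|X|\,\|J\|-R|X|^2 .\tag{3.4}$$

*Proof.* By Itô's formula, $S-S(0)-\int D\,dr$ is the local martingale
$$2\int\rho\big(X(r-),(w,v)\,d\mathcal W\big)+\iint\rho(J)\widetilde N(de\,dr).$$
The first term is in $H^1$ by the Burkholder–Davis–Gundy inequality, and the second has integrable variation. This proves (3.2).

The Meyer–Tanaka formula [16, Chapter IV, Section 7] states that
$$dS^+=\mathbf 1_{\{S(r-)>0\}}dS+dA+\tfrac12d\ell .$$
Here $\ell$ is the nondecreasing local time at zero, and
$$A(t)=\sum_{0<r\le t}\big[\mathbf 1_{\{S(r-)>0\}}S^-(r)+\mathbf 1_{\{S(r-)\le0\}}S^+(r)\big].$$
Discard $\ell$, take expectations, and compensate the nonnegative sum. This gives (3.3).

For (3.4), restrict the integral to a set of measure at most $R$. Apply (3.1) and the Cauchy–Schwarz inequality, and take the supremum over such sets. ∎

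We also record that replacing $w$ by $\tilde w$ changes each of $Q,P_R^+,P_R^-$ by at most
$$\|w-\tilde w\|\,(\|w\|+\|\tilde w\|).\tag{3.5}$$

**Step 2 (the a priori estimate).** Consider the system with drifts $b-\kappa x$ and $f-\kappa y$, where $\kappa\ge0$. Let $\Theta=(X,v)$ be the difference of two solutions with the same control. Let $\phi=(a_0,b_0,\Sigma_0,f_0,\xi)$ be the difference of their forcings.

Then $X$ is as in Lemma 3.1. There is an increment pair $(v,w^\circ)$ such that
$$\|w^\circ\|\le K\|v\|,\qquad\|w-w^\circ\|\le K|X|+\|\Sigma_0\| .$$
The drift satisfies
$$\rho(X,\beta)\ge\kappa|X|^2-|X|\big(2K|X|+2K\|v\|+|b_0|+|f_0|\big).$$
Put $\lambda=R(1+K^2)$. For the pair $(v,w^\circ)$ we have $Q\ge-K^2\|v\|^2$, so (C) yields
$$\min\big\{Q+\lambda(Q+P_R^-),\ Q+\lambda P_R^+\big\}\ge R^{-1}\|v\|^2 .$$

Let $V=S+\lambda S^+$. Add (3.2) to $\lambda$ times (3.3), and use (3.4), (3.5), and Young's inequality. With $C_1=C_1(K,R)$ we obtain
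$$\mathbb EV(T)-V(0)\ge\mathbb E\int_0^T\Big[\frac{\|v\|^2}{2R}+(2\kappa-C_1)|X|^2-C_1\|\Sigma_0\|^2-C_1|X|(|b_0|+|f_0|)\Big]dt .$$
At the initial time, $V(0)\ge|y(0)|^2-|a_0|^2$. Since $|y(T)|\le|x(T)|+|\xi|$, we also have $V(T)\le(1+\lambda)(2|x(T)||\xi|+|\xi|^2)$. Therefore, with $C_2=C_2(K,R)$,
$$|y(0)|^2+\mathbb E\int_0^T\|v\|^2dt\le C_2\big[(C_1-2\kappa)^+T\|\Theta\|^2+\|\Theta\|\|\phi\|+\|\phi\|^2\big].\tag{3.6}$$

Now read both equations forward in time. The inequalities of Doob and Gronwall give
$$\|\Theta\|^2\le C_3\Big[|y(0)|^2+\mathbb E\int_0^T\|v\|^2dt+\|\phi\|^2\Big],\tag{3.7}$$
where $C_3=C_3(K,\kappa,T)$ is nondecreasing in $T$. Set $\kappa_0=C_1/2$, and choose $T_0\le1$ with $C_1C_2C_3(K,0,1)T_0\le1/2$. If $\kappa=0$ and $T\le T_0$, or if $\kappa\ge\kappa_0$, then (3.6) and (3.7) imply (1.2). In particular, solutions are unique.

**Step 3 (continuation).** We use the method of [7–9]. Replace $f,h$ by $\theta f,\theta h$ with $\theta\in[0,1]$, leaving the terms containing $\kappa$ unchanged. Step 2 holds uniformly in $\theta$.

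At $\theta=0$, the backward equation is solved by martingale representation. The forward equation is then a Lipschitz SDE.

Suppose that the system at level $\theta$ is solvable for every forcing. Given $\Theta\in\mathcal M^2[0,T]$, solve it with $f_0$ increased by $\varepsilon f(\cdot,\Theta,u)$ and $\xi$ increased by $\varepsilon h(x(T))$. By (1.2), this defines a contraction of $\mathcal M^2[0,T]$ for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is independent of $\theta$. Its fixed point solves the system at level $\theta+\varepsilon$. Finitely many steps reach $\theta=1$, which proves part (a).

**Step 4 (problem reduction).** Assume the hypothesis of part (b), and put $\Lambda=1+\sup_u\|M(u)\|^2$. Define the martingale transform
$$\mathcal T_u\eta=\int_0^TM(u)v\,d\mathcal W\qquad\text{for }\ \eta=\mathbb E\eta+\int_0^Tv\,d\mathcal W .$$
In terms of $\eta=y(T)$, equation (2.2) reads $(I-H\mathcal T_u)\eta=\xi$. Each operator $I-H\mathcal T_u$ is thus a bijection of $L^2(\mathcal F_T;\mathbf R^m)$. By the open mapping theorem, it is bounded below.

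Define $\mathsf H(x,y)=yx^\top/(|x|\max\{|x|,|y|\})$ for $x\ne0$, and $\mathsf H(0,y)=0$. Then
$$\|\mathsf H(x,y)\|\le1,\qquad|y-\mathsf H(x,y)x|^2=\big((|y|-|x|)^+\big)^2\le\rho^+(x,y).\tag{3.8}$$

A *test martingale* is a process $X=\int_0^\cdot(M(u_0)v,v)\,d\mathcal W$, where $u_0\in\mathbf U$ and $v$ is predictable and square integrable. Put $T_1=T/2$. We claim that there is $C_0\ge1$ such that every test martingale satisfies
$$\mathbb E|X(t)|^2\le C_0\,\mathbb E\rho^+(X(t)),\qquad t\le T_1.\tag{3.9}$$

By stopping, it suffices to consider $t=T_1$. If the claim fails, there are $u_k\in\mathbf U$ and corresponding test martingales whose terminal values $(x_k,y_k)$ satisfy
$$\mathbb E(|x_k|^2+|y_k|^2)=1,\qquad\mathbb E\rho^+(x_k,y_k)\le1/k .$$
The Itô isometry gives $\mathbb E|y_k|^2\ge1/\Lambda$. Realize these martingales on $[T_1,T]$ as functionals of the noise restarted at $T_1$. They are then independent of $\mathcal F_{T_1}$.

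Choose disjoint events $A_k\in\mathcal F_{T_1}$ with $0<\mathbf P(A_k)\le2^{-k}e^{-|u_k|}$. Let $u=u_k$ on $(T_1,T]\times A_k$ and $u=u_1$ elsewhere. This process is a control. Put
$$H=\sum_k\mathbf 1_{A_k}\mathsf H(x_k,y_k),\qquad\eta_k=\mathbf 1_{A_k}y_k .$$
Since $\mathcal T_u\eta_k=\mathbf 1_{A_k}x_k$, (3.8) gives
$$\mathbb E|(I-H\mathcal T_u)\eta_k|^2\le\frac{\mathbf P(A_k)}k\le\frac\Lambda k\,\mathbb E|\eta_k|^2 .$$
So this one operator is not bounded below. The contradiction proves (3.9), which is all that the remaining steps use.

**Step 5 (separating small and large jumps).** Set
$$t_1=\frac{T_1}2,\quad\delta=\frac1{4C_0},\quad\varepsilon=\frac\delta{16},\quad s_0=\frac{2C_0}{\sqrt{t_1}},\quad j_0=\lceil4\varepsilon^{-3}\rceil,\quad R_0=\Lambda s_0^2\varepsilon^{-4j_0}.\tag{3.10}$$
Fix $u_0\in\mathbf U$ and a unit vector $\bar v=(z,c)$. Let $\bar w=M(u_0)\bar v=(\zeta,\gamma)$, $J=(\gamma,c)$, and $\nu=1+\|\bar w\|^2$. Then $1\le\nu\le\Lambda$ and $\|J\|^2\le\nu$. Write $Q$ and $P^\pm=P^\pm_{R_0}$ for the quantities (2.1) at $(\bar v,\bar w)$.

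For $s=s_0\varepsilon^{-2j}$ with $0\le j<j_0$, the sets $\{\varepsilon<s|J|<1/\varepsilon\}$ are disjoint. We may therefore fix one such $s$ with
$$\int_{\{\varepsilon<s|J|<1/\varepsilon\}}|J|^2d\pi\le\nu\varepsilon^3/4 .$$
On this set, for every $X\in\mathbf R^{n+m}$,
$$\rho^\pm(X+s|X|J)\le4\varepsilon^{-2}s^2|X|^2|J|^2.$$
The set $\{s|J|\ge1/\varepsilon\}$ has measure at most $R_0$, by Chebyshev's inequality. On it, (3.1) gives
$$\rho^\pm(X+s|X|J)\le s^2|X|^2\big(\rho^\pm(J)+3\varepsilon|J|^2\big).$$
Adding the two contributions, we find
$$\int_{\{s|J|>\varepsilon\}}\rho^\pm(X+s|X|J)\,d\pi\le s^2|X|^2\,(P^\pm+4\nu\varepsilon).\tag{3.11}$$

**Step 6 (test martingales stopped at the cone).** Let $Z=\int_0^\cdot(\bar w,\bar v)\,d\mathcal W$, and choose a sign $\iota=\pm1$. On $[0,t_1]$ put $X=Z/\sqrt{t_1}$. After $t_1$, solve the Lipschitz equation
$$dX(t)=s|X(t-)|\,dZ(t),$$
and stop the solution at $\tau=\inf\{t\ge t_1:\iota\rho(X(t))\le0\}$. The result is a test martingale. For $t\in[t_1,T_1]$ define
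$$I(t)=s^2\,\mathbb E\int_{t_1}^{t\wedge\tau}|X(r)|^2dr<\infty .$$
The Itô isometry gives
$$\mathbb E|X(t)|^2=\nu(1+I(t)),\qquad\mathbb E\rho(X(t))=Q(1+I(t)).\tag{3.12}$$

Put $S=\iota\rho(X)$. For $t\ge t_1$ we have $S^+(t)\le|X(t)|^2\mathbf 1_{\{t<\tau\}}$, and so
$$I(T_1)\ge s_0^2\int_{t_1}^{T_1}\mathbb ES^+(t)\,dt.\tag{3.13}$$

Next we bound the overshoot. On $\{\tau=t_1\}$ we have $S^-(t)=S^-(t_1)$, and on $\{\tau>t\}$ we have $S^-(t)=0$. On $\{t_1<\tau\le t\}$ we have $S(\tau-)\ge0$, and there are two possibilities.

- There is no jump at $\tau$, or its mark satisfies $s|J|\le\varepsilon$. Then $S^-(\tau)\le|\Delta S(\tau)|\le3\varepsilon|X(\tau-)|^2$.
- The mark satisfies $s|J|>\varepsilon$. Then $S^-(\tau)$ is one term of the nonnegative sum
$$\int_{(t_1,t\wedge\tau]}\int_{\{s|J|>\varepsilon\}}(\iota\rho)^-\big(X(r-)+s|X(r-)|J(e)\big)N(de\,dr).$$

Use Doob's inequality and (3.12) in the first case, and (3.11) in the second. Since $16\varepsilon=\delta$, we obtain
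$$\mathbb ES^-(t)\le\mathbb ES^-(t_1)+P\,I(t)+\nu\delta(1+I(t)),\tag{3.14}$$
where $P=P^-$ if $\iota=1$, and $P=P^+$ if $\iota=-1$.

**Step 7 (deriving the two inequalities).** We claim that
$$Q+P^->\delta\qquad\text{and}\qquad\max\{Q,P^+\}>\delta.\tag{3.15}$$
If the first inequality fails, take $\iota=1$. If only the second fails, take $\iota=-1$. In either case $Q\le\delta$, and
$$\mathbb E\rho^+(X(t))\le\mathbb E\rho^+(X(t_1))+\delta I(t)+\nu\delta(1+I(t))\le\nu+2\nu\delta(1+I(t)).$$
For $\iota=-1$ this follows directly from (3.14). For $\iota=1$, add the second identity in (3.12) to (3.14). Together with (3.9) and (3.12), this bound gives
$$1+I(T_1)\le2C_0 .$$

On the other hand, (3.9) and (3.12) give
$$\mathbb E\rho^+(X(t))\ge\frac{1+I(t)}{C_0},\qquad\mathbb E\rho^-(X(t))\ge(1+I(t))\Big(\frac1{C_0}-Q\Big).$$
Hence $\mathbb ES^+(t)\ge1/(2C_0)$ for either sign. By (3.13),
$$I(T_1)\ge\frac{s_0^2t_1}{2C_0}=2C_0 .$$
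This contradiction proves (3.15).

The constants $\delta$ and $R_0$ do not depend on $u_0$ or $\bar v$. Since $Q\ge-\Lambda$, (3.15) and homogeneity give (C) with $R=\max\{R_0,1+\Lambda/\delta\}$. Theorem 2.1 is proved. ∎

**Remark 3.2.** Suppose that the solutions of (2.2) satisfy $\|\Theta\|\le C\|\xi\|_{L^2}$ with $C$ independent of $T,H,u$. By (3.8), inequality (3.9) holds with $C_0$ independent of $T$. Then $R_0\to0$ as $T\to\infty$ in (3.10), so $P_{R_0}^-\to0$ for each fixed pair. Now (3.15) gives $Q\ge\delta$ for all unit vectors, which implies $L\sup_u\|M(u)\|<1$.

*Proof of Theorem 2.2.* We may take $R\ge\pi(\mathbf E)$.

(a) Let $(x,y,v)$ be the difference of two solutions. We first show that it stays in a cone. For $\mu>0$ put
$$\tilde x(t)=e^{\mu(T-t)}x(t),\qquad X=(\tilde x,y),\qquad S=\rho(X),$$
and use the notation of Lemma 3.1 for $X$. By (C1) and (3.5), there is $\varepsilon_1=\varepsilon_1(K,R)\in(0,1]$ such that, whenever $\mu T\le\varepsilon_1$,
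$$Q+P_R^-\ge\frac{\|v\|^2}{2R}-C|X|^2,\tag{3.16}$$
with $C$ independent of $\mu$. The exponential factor contributes $2\mu|\tilde x|^2=\mu(|X|^2-S)$ to $2\rho(X,\beta)$.

Discard the term on $\{S\le0\}$ in (3.3), and use (3.4), (3.16), and Young's inequality. Since $S(T)\le0$, we get
$$0\ge\mathbb ES^+(t)+\mathbb E\int_t^T\mathbf 1_{\{S>0\}}\big[(\mu-C_4)|X|^2-\mu S\big]dr,$$
where $C_4=C_4(K,R)$. Take $\mu=C_4$ and $T\le\varepsilon_1/C_4$. Gronwall's inequality shows that $S\le0$ on $[0,T]$ almost surely. Since $x(0)=0$, it follows that $X(0)=0$.

As $S$ is nonpositive after every jump, compensation gives $\rho^+(X(t-)+J(t,e))=0$ almost everywhere. By (3.4) and (3.16),
$$|z|^2-|\zeta|^2=Q+P_R^--P_R^+\ge\frac{\|v\|^2}{4R}-C|X|^2 .\tag{3.17}$$

Let $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the successive jump times of $N$. Suppose that $X=0$ up to time $\tau_k$. Put $\chi=\mathbf 1_{(\tau_k,\tau_{k+1}]}$ and
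$$X^c(t)=\int_0^t\chi\Big[\Big(\beta-\int_{\mathbf E}J\,d\pi\Big)dr+(\zeta,z)\,dW\Big].$$
On $(\tau_k,\tau_{k+1}]$ we have $X^c(t)=X(t-)$. Thus $\rho(X^c)\le0$ throughout. Itô's formula and (3.17) give
$$\mathbb E\int_0^t\chi\|v\|^2dr\le C\int_0^t\mathbb E|X^c|^2dr .$$
The definition of $X^c$ gives
$$\mathbb E|X^c(t)|^2\le C\,\mathbb E\int_0^t\chi\,(\|v\|^2+|X^c|^2)\,dr .$$
By Gronwall's inequality, $X^c=0$ and $\chi v=0$. Hence $\chi J=0$, and the jump of $X$ at $\tau_{k+1}$ vanishes. There are finitely many jumps in $[0,T]$, so induction gives $X=0$ and $v=0$.

(b) Let $Q+P_R^-=-2\varepsilon<0$ at the pair $(\bar v,M(u_0)\bar v)$, and define $J$ and $Z$ as in Steps 5 and 6. Since $\pi$ is finite, (3.1) provides $s_0$ such that
$$\int_{\mathbf E}\rho^-(X+s|X|J)\,d\pi\le s^2|X|^2(P_R^-+\varepsilon)\qquad\text{for all }X\text{ and }s\ge s_0 .$$
Put $s(t)=s_0(1-t/T)^{-1/2}$. On $[0,T)$, solve $dX=s(t)|X(t-)|\,dZ$ from $X(0)=(0,y_0)$ with $|y_0|=1$. Stop at $\tau=\inf\{t:\rho(X(t))\le0\}$.

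Let $I(t)=\mathbb E\int_0^{t\wedge\tau}s(r)^2|X(r)|^2dr$. The process $\rho(X)$ can become negative only by a jump at $\tau$. Compensation therefore gives
$$0\le\mathbb E\rho^+(X(t))=1+QI(t)+\mathbb E\rho^-(X(t))\le1-\varepsilon I(t).$$
So $I\le1/\varepsilon$, and $X$ extends to a square integrable test-type martingale on $[0,T]$ with initial value $(0,y_0)$. Moreover,
$$\int_0^Ts(t)^2\,\mathbb E\rho^+(X(t))\,dt\le1/\varepsilon .$$
Since $\int_0^Ts(t)^2dt=\infty$ and $X(t)\to X(T)$ in $L^2$, we conclude that $\rho^+(X(T))=0$. By (3.8), $X$ solves (2.2) with $H=\mathsf H(X(T))$ and $\xi=0$. It is nonzero because $y(0)=y_0$. ∎

*Proof of Corollary 2.3.* Suppose that $M(\cdot)$ satisfies (C). For small $T$, all operators $I-H\mathcal T_u$ are invertible, and so are their adjoints $I-\mathcal T_u^*H^\top$. For bounded operators, $I-AB$ is invertible if and only if $I-BA$ is. Hence $I-H^\top\mathcal T_u^*$ is invertible. By the Itô isometry, $\mathcal T_u^*$ is the transform associated with $M(u)^*$, so Theorem 2.1(b) applies to $M(\cdot)^*$. The converse follows by symmetry. ∎

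*Proof of Proposition 2.4.* Let $\chi$ be a simple $\mathcal F_T$-measurable random vector in $\mathbf R^n$. Represent
$$h(\chi)=\bar y(0)+\int_0^T\bar v\,d\mathcal W,\qquad\chi=a_0+\int_0^T(M\bar v+\Sigma_0)\,d\mathcal W .$$
This defines a forcing and a corresponding solution $\bar\Theta$ with $\bar x(T)=\chi$.

Let $\Theta=(x,y,v)$ come from a test martingale. Then $\bar\Theta+\varepsilon\Theta$ solves the same system with the additional terminal forcing
$$h(\chi)+\varepsilon y(T)-h(\chi+\varepsilon x(T)).$$
Apply (1.2), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Dominated convergence gives
$$\|\Theta\|^2\le C^2\,\mathbb E|y(T)-h_x(\chi)x(T)|^2 .$$
By density, there are simple $\chi_j$ with $h_x(\chi_j)\to\mathsf H(x(T),y(T))$ almost surely. Now (3.8) yields (3.9), and Steps 5–7 apply. ∎

## 4. A Linear Example

In this section $n=m=d=1$. First let $\pi$ be finite. We take the principal part of [1, (4.1)], allow its coefficients to depend on the mark, and let $c$ enter the diffusion through an integral:
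$$M(z,c)=\Big(\sigma_3z+\int_{\mathbf E}\sigma_4c\,d\pi,\ \ g_3z+g_4c\Big).\tag{4.1}$$
Here $\sigma_3\in\mathbf R$, $\sigma_4,g_3\in L^2(\pi)$, and $g_4\in L^\infty(\pi)$.

Suppose that the coefficients are constant and $\pi(\mathbf E)=1$. The norm of $M$ is attained at a vector with constant $c$, and for such a vector one of $P_R^\pm$ vanishes. Hence (C) is equivalent to
$$L\left\|\begin{pmatrix}\sigma_3&\sigma_4\\ g_3&g_4\end{pmatrix}\right\|<1 .$$
For instance, take $\sigma_3=g_4=0$ and $g_3=-\sigma_4$, as permitted in [1, (4.19)]. The martingale transform is then skew-adjoint, so (2.2) is uniquely solvable for every constant $H\in\mathbf R$. Nevertheless, by Proposition 2.4, the system with $h(x)=L\sin x$ is well posed on no horizon once $L|\sigma_4|\ge1$.

The answer changes when the two cross couplings act on different marks.

**Proposition 4.1.** *Let $\pi$ be finite, $g_4=0$, and $\sigma_4g_3=0$ almost everywhere. Then (C1) holds for some $R$ if and only if*
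$$L^2(\sigma_3^2+\|\sigma_4\|^2)<1,\tag{4.2}$$
*and (C2) holds for some $R$ if and only if*
$$L^2(\sigma_3^2+\|g_3\|^2)<1.\tag{4.3}$$

*Proof.* Take $L=1$ and $R\ge\pi(\mathbf E)$. Since $\gamma=g_3z$ vanishes where $\sigma_4\ne0$,
$$|\zeta|\le|\sigma_3||z|+\|\sigma_4\|(P_R^+)^{1/2},\qquad\|c\|^2\le P_R^++\|g_3\|^2z^2 .$$
Put $r=\sigma_3^2+\|\sigma_4\|^2$. If $r<1$, then
$$Q+P_R^-=z^2-\zeta^2+P_R^+\ge(1-r)(z^2+P_R^+)\ge\frac{1-r}{1+\|g_3\|^2}\|v\|^2 .$$
Conversely, $v=(\sigma_3,\sigma_4)$ gives $Q+P_R^-=r-r^2$.

For $\varepsilon>0$ and $R\ge(1+1/\varepsilon)\|\sigma_4\|^2$, Young's inequality gives
$$Q+RP_R^+\ge\big(1-(1+\varepsilon)\sigma_3^2-\|g_3\|^2\big)z^2+\|c\|^2 .$$
So (4.3) implies (C2). Conversely, $v=(1,0)$ gives $P_R^+=0$ and $Q=1-\sigma_3^2-\|g_3\|^2$. ∎

For $\sigma_3=\|\sigma_4\|=\|g_3\|=1$ we have $\|M\|=(1+\sqrt5)/2$. The product condition requires $L<0.618\ldots$, whereas the exact range is $L<1/\sqrt2=0.707\ldots$

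The two ways of failing can also be distinguished. If the left side of (4.2) exceeds 1, Theorem 2.2(b) gives nonuniqueness on every horizon. If (4.2) holds and (4.3) fails, solutions are unique on short horizons, but Theorem 2.1(b) gives a model equation with no solution.

Finally, we leave the form (4.1) to show the role of jump activity. Let $\pi\neq0$ be symmetric on $\mathbf R\setminus\{0\}$, and put
$$M(z,c)=\big(0,\ \mathbf 1_{\{e>0\}}c(-e)\big).\tag{4.4}$$
Then $\|M\|=1$. With $p=\int_{\{e<0\}}c^2d\pi$ we have $Q=\|v\|^2-L^2p$.

Suppose that $\pi$ is finite and $R\ge\pi(\mathbf E)$. Then $P_R^+\ge p$ and $\|c\|^2\le P_R^++L^2p$. Consequently,
$$Q+L^2P_R^+\ge\|v\|^2,\qquad Q+P_R^-=z^2+P_R^+\ge\frac{\|v\|^2}{1+L^2}.$$
Thus (C) holds for every $L$.

Suppose instead that $\pi$ is infinite. Take $z=0$ and $c=\pi(B)^{-1/2}\mathbf 1_B$, where $B\subset(-\infty,0)$ has large finite measure. Then $Q=1-L^2$ and $P_R^-\le L^2R/\pi(B)$. Letting $\pi(B)\to\infty$ shows that (C) holds only for $L<1$.

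## 5. Concluding Remarks

For a linear principal part, Condition (C) is necessary and sufficient for short-time well-posedness over all controls and all $L$-Lipschitz terminal functions. The threshold is not determined by the norm of the coupling. The operator (4.4) has norm one, yet it admits every $L$ under finite activity and only $L<1$ under infinite activity.

For a given nonlinear $\Sigma$, we have proved that (C) is sufficient, and we do not claim that it is necessary. On long horizons the lower-order coefficients also matter, and Theorem 2.1(a) covers only strongly dissipative drifts. Exact criteria in these two situations are not addressed here.
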